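# A log barrier approach to independent learning in Markov potential games without coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Markov potential games in which each agent observes only the states, its own actions and its own rewards. Existing guarantees for independent policy gradient assume that the state space is covered, while existing methods that explore rely on coordination between the agents. We give an algorithm that needs neither. All agents run the same program with private randomness, and they ascend a common log barrier on the state occupancies. From any initial distribution, the policies played over $T$ episodes have expected Nash regret $\tilde{\mathcal O}(T^{2/3})$, with polynomial dependence on the horizon and on the numbers of agents, states and individual actions. To our knowledge, the best earlier rate with polynomial dependence is $\tilde{\mathcal O}(T^{3/4})$, and it requires the agents to take turns. Our result covers finite-horizon and discounted games, and it extends to games with an approximate potential.

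## 1 Introduction

In multi-agent reinforcement learning, several agents act in a shared environment and each maximizes its own return. Markov potential games (MPGs) are the games in which one function records the gain from every unilateral change of policy. They include all fully cooperative games, and they are a standard setting for studying whether simple learning rules reach a Nash equilibrium (Leonardos et al., 2022).

Of particular interest is *independent learning*, where agents neither communicate nor observe one another's actions. Since the agents act while they learn, a natural performance measure is the *Nash regret*: the sum over episodes of the largest gain that an agent could obtain by deviating (Ding et al., 2022).

Independent policy gradient methods find an $\varepsilon$-Nash equilibrium of an MPG from $\mathcal O(\varepsilon^{-6})$ samples (Leonardos et al., 2022). This was improved to $\mathcal O(\varepsilon^{-5})$ by Ding et al. (2022) and to $\tilde{\mathcal O}(\varepsilon^{-4.5})$ by Mao et al. (2022). Dong et al. (2024) prove Nash regret $\mathcal O(T^{4/5})$. All these bounds assume *coverage*, in the form of a bounded distribution mismatch coefficient. Such coefficients can be exponentially large or infinite when episodes begin at a fixed state. The obstacle is real, since even a single agent can face exponentially small gradients far from optimality (Agarwal et al., 2021).

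Coverage can be avoided through coordination. Centralized optimistic value iteration has $\sqrt T$ regret, but it scales with the number of joint actions, which is exponential in the number of agents (Liu et al., 2021). Nash-CA (Song et al., 2022) freezes all agents but one, lets that agent learn a best response, and uses $\tilde{\mathcal O}(\varepsilon^{-3})$ episodes. The policies played during its search need not be near equilibrium, so running it and then committing gives Nash regret $\tilde{\mathcal O}(T^{3/4})$. Table 1 summarizes these results.

**Table 1.** Guarantees for MPGs that are polynomial in the number of agents. Only the dependence on $\varepsilon$ and $T$ is shown, without logarithms. A gradient method with sample complexity $\varepsilon^{-k}$ is credited with regret $T^{1-1/k}$.

| Algorithm | Sample complexity | Nash regret | Coverage assumed | Agents take turns |
|---|---|---|---|---|
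| Leonardos et al. (2022) | $\varepsilon^{-6}$ | $T^{5/6}$ | yes | no |
| Ding et al. (2022), Dong et al. (2024) | $\varepsilon^{-5}$ | $T^{4/5}$ | yes | no |
| Mao et al. (2022) | $\varepsilon^{-4.5}$ | $T^{7/9}$ | yes | no |
| Song et al. (2022) | $\varepsilon^{-3}$ | $T^{3/4}$ | no | yes |
| **This paper** | $\varepsilon^{-3}$ | $T^{2/3}$ | **no** | **no** |

For a single agent, policy optimization can explore through bonuses (Luo et al., 2021; Liu et al., 2023). In a game, however, separately designed bonuses can destroy the potential. We therefore use a bonus that is the gradient of one function shared by all agents: a sum of logarithms of shifted state occupancies. Li et al. (2024) use an objective of this form for single-agent exploration with mixtures of policies.

This paper answers the question of whether independent policy gradient can learn equilibria of MPGs efficiently without coverage.

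### 1.1 Contributions

- We give an independent algorithm with expected Nash regret $\tilde{\mathcal O}(T^{2/3})$ from any initial distribution. It uses no agent identities and no shared randomness (Theorem 4.4 and Corollary 4.5).
- We prove a gradient dominance inequality for the barrier that contains no mismatch coefficient (Lemma 4.3).
- We show how an agent can take steps of constant size using data that other agents may have made outdated. The expected harm that one update causes in this way is smaller than the gain from a correct update (Lemma 4.1 and Proposition 4.2).

### 1.2 Notations

We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$. The subscript $-i$ refers to all agents other than $i$. The notation $\mathcal O(\cdot)$ in our results hides universal constants, and $\tilde{\mathcal O}(\cdot)$ also hides logarithms.

## 2 Problem formulation

There are $n$ agents and a set $\mathcal S$ of $S$ states. Agent $i$ has an action set $\mathcal A_i$ with $|\mathcal A_i|\le A$. An episode starts at a state drawn from an arbitrary distribution $\rho$. When the joint action $\mathbf a$ is taken at $s$, agent $i$ receives a reward in $[0,1]$ with mean $r_i(s,\mathbf a)$. The game then moves to $s'$ with probability $P(s'|s,\mathbf a)$, and the episode ends with the remaining probability.

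**Assumption 2.1 (Termination).** There is an integer $H$ such that, from every state and under any behavior of the agents, the expected number of remaining steps is at most $H$.

This covers games of horizon $H$, where the step index is part of the state. It also covers games with discount factor $\gamma$, where each step ends the episode with probability $1-\gamma$ and $H=\lceil 1/(1-\gamma)\rceil$.

A policy $\pi=(\pi_1,\dots,\pi_n)$ consists of distributions $\pi_i(\cdot|s)$, from which the agents sample independently. Let $R_i$ be the total reward of agent $i$ in an episode divided by $H$, and let $V_i^\pi=\mathbb E^\pi[R_i]\in[0,1]$. Let $d^\pi(s)$ be the expected number of visits to $s$. The Nash gap is
$$\mathrm{Gap}(\pi)=\max_{i\in[n]}\max_{\pi_i'}\big(V_i^{\pi_i',\pi_{-i}}-V_i^\pi\big)\in[0,1].$$

**Assumption 2.2 (Potential).** There are a function $\Phi$ and a number $\alpha\ge0$ such that, whenever $\pi$ and $\pi'$ differ only in the policy of agent $i$,
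$$\big|\Phi(\pi')-\Phi(\pi)-(V_i^{\pi'}-V_i^\pi)\big|\le\alpha .$$

An MPG has $\alpha=0$. The general case is the Markov $\alpha$-potential game of Guo et al. (2023). We put $\Phi_{\max}=\sup\Phi-\inf\Phi$. Changing one agent at a time shows that $\Phi_{\max}\le n(1+\alpha)$.

**Definition 2.3.** An algorithm is *independent* if all agents run the same program with private randomness, and each observes only the states, its own actions and its own rewards. The program may use $\mathcal S$, the agent's own action set, the numbers $n,A,H,T$ and a target accuracy.

**Problem 2.4.** Let $\pi^t$ be the policy played in episode $t$. Find an independent algorithm whose expected Nash regret $\mathbb E\sum_{t=1}^T\mathrm{Gap}(\pi^t)$ is sublinear in $T$ and polynomial in $n,S,A,H$, for every $\rho$.

Every episode counts in this sum, including those that serve exploration.

## 3 Independent log barrier ascent

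Fix an accuracy $\varepsilon\in(0,1]$ with $\varepsilon\ge4000S^2A^2H^2\alpha$. Throughout, Assumptions 2.1 and 2.2 hold and all policies played have full support. Set $\eta=\varepsilon/(2S)$ and $\lambda=\eta/A$, and define
$$B(\pi)=\Phi(\pi)+2\eta\sum_{x\in\mathcal S}\ln\big(d^\pi(x)+\eta\big)+\lambda\sum_{i,s,a}\ln\big(|\mathcal A_i|\,\pi_i(a|s)\big).$$
Every agent can estimate the state barrier, because all agents see the states. The action barrier splits into terms that each involve one agent.

A *coordinate* is a triple $c=(i,s,a)$ with $a\in\mathcal A_i$. There are at most $nSA$ coordinates. For $|z|<1$, an *update* of $c$ by $z$ produces the policy $\pi^{c,z}$ that differs from $\pi$ only through
$$\pi_i^{c,z}(b|s)=\pi_i(b|s)\Big(1+z\big(\mathbf 1\{b=a\}-\pi_i(a|s)\big)\Big),\qquad b\in\mathcal A_i. \tag{1}$$
This is again a distribution with full support.

In an episode, let $k_x$ count the visits to state $x$, and let $k_c$ count the times that agent $i$ plays $a$ at $s$. Define
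$$\xi_c=k_c-\pi_i(a|s)\,k_s,\qquad q_c=\mathbb E^\pi[k_c]=d^\pi(s)\,\pi_i(a|s),$$
$$g_c=\mathbb E^\pi[R_i\xi_c]+2\eta\sum_x\frac{\mathbb E^\pi[k_x\xi_c]}{d^\pi(x)+\eta}+\lambda\big(1-|\mathcal A_i|\pi_i(a|s)\big). \tag{2}$$
For $\alpha=0$, $g_c$ is the derivative of $B(\pi^{c,z})$ at $z=0$. It is also the partial derivative of $B$ in the softmax logit of $c$.

The agents will update coordinates in the direction of the sign of $g_c$. The difficulty is that an agent does not know when the others last moved, so it does not know how much of its data describes the current policy.

### 3.1 Estimating the gradient from recent episodes

We start with bounds on the terms of (2).

**Proposition 3.1.** For every coordinate $c$ and state $x$,
$$|\mathbb E^\pi[k_x\xi_c]|\le H\,d^\pi(x),\qquad |g_c|+\lambda\le q_c+2H\varepsilon\le 3H .$$

The proof is in Appendix A.1. The estimators use the parameters
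$$\iota=\big\lceil\ln(100\,nS^2AH^2T^2)\big\rceil,\quad L=6H\iota,\quad \Lambda=L^3\iota,\quad N=\Big\lceil\frac{256\,S^2AL^2\Lambda}{\lambda}\Big\rceil .$$
Since $L\ge6H$, we have
$$N\ge 9216\,SAH\Lambda/\lambda. \tag{3}$$

After episode $t\ge N$, let $\hat{\mathbb E}_w$ denote the average over the last $w\le t$ episodes. In each episode, $\xi_c$ is computed with the policy used in that episode. Agent $i$ forms
$$\hat g_c(w)=\hat{\mathbb E}_w[R_i\xi_c]+2\eta\sum_x\frac{\hat{\mathbb E}_N[k_x\xi_c]}{\hat{\mathbb E}_N[k_x]+\eta}+\lambda\big(1-|\mathcal A_i|\pi^t_i(a|s)\big),$$
together with a variance estimate and a confidence radius,
$$v_c=2\hat{\mathbb E}_N[k_c]+H\varepsilon,\qquad \mathrm{rad}_c(w)=3\sqrt{v_c\Lambda/w}.$$

The *age* $\tau_t\in[t]$ is the number of episodes played since the last update by any agent, including episode $t$. If there has been no update, then $\tau_t=t$. The last $\tau_t$ episodes were all played with $\pi^t$. The agents do not know $\tau_t$.

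**Lemma 3.2.** For each $t\in\{N,\dots,T\}$ there is an event $\mathcal E_t$ of probability at least $1-1/T$ on which the following hold for all $c$. Here $q_c$ and $g_c$ are evaluated at $\pi^t$.

1. If $\tau_t\ge N$, then $q_c\le v_c\le3(q_c+H\varepsilon)$.
2. If $\tau_t<N$, then $q_c\le Nv_c/\tau_t$.
3. If $N\le w\le\tau_t$, then $|\hat g_c(w)-g_c|\le \mathrm{rad}_c(w)+\lambda/4$.

The proof is in Appendix A.2.

### 3.2 Choosing the stepsize and the update rate

Along a single coordinate, only the barriers produce a second-order loss, and their weight is of order $\varepsilon$. The stepsize therefore need not shrink with $\varepsilon$. We set
$$\beta=\frac1{96\,SAH^2}.$$

**Lemma 3.3.** For every $\pi$, $c$ and $\omega\in\{-1,1\}$, there is $\beta'\in[\beta/2,2\beta]$ such that
$$B(\pi^{c,\omega\beta})-B(\pi)\ge\beta'\big(\omega g_c-\lambda/8\big).$$

The proof is in Appendix A.3.

To choose a direction, the agent examines windows of increasing length and stops at the first one that shows a significant gradient. This adapts the window selection of Lepski (1991). The agent then acts only with a small probability. Such inertia is a classical device in learning in games (Foster and Young, 2006; Arslan and Yüksel, 2017). Here the probability is inversely proportional to $v_c$, so rarely used actions react faster. Define
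$$\kappa=\frac{\lambda}{384\,nSAN\iota},\qquad p_c=\frac{\kappa}{v_c},\qquad W_c=\max\Big\{N,\Big\lceil\frac{576\,v_c\Lambda}{\lambda^2}\Big\rceil\Big\}.$$
Since $v_c\ge H\varepsilon$ and $N\varepsilon\ge1$, these choices give
$$\sum_c p_c\le\frac{\lambda}{384H},\qquad \mathrm{rad}_c(W_c)\le\frac\lambda8. \tag{4}$$

> **Algorithm 1** (run by each agent $i$)
>
> Start from the uniform policy. For $t=1,\dots,T$:
>
> 1. Play one episode with $\pi_i^t$. If $t<N$, keep the policy and skip the remaining steps.
> 2. For each own coordinate $c$, find the smallest $w\in\{N,\dots,\min\{t,W_c\}\}$ with
> $$|\hat g_c(w)|\ge\lambda/2+\mathrm{rad}_c(w). \tag{5}$$
> Set $\omega_c=\operatorname{sign}\hat g_c(w)$. If there is no such $w$, set $\omega_c=0$.
> 3. Select each $c$ with $\omega_c\neq0$ independently with probability $p_c$.
> 4. Apply (1) with $z=\omega_c\beta$ to the selected coordinates, one after another, to obtain $\pi_i^{t+1}$.

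We state the main result informally here and make it precise in the next section.

**Theorem 3.4 (Informal).** In every MPG and from every initial distribution, Algorithm 1 with $\varepsilon$ of order $T^{-1/3}$ has expected Nash regret $\mathrm{poly}(n,S,A,H)\cdot\tilde{\mathcal O}(T^{2/3})$.

## 4 Technical analysis of log barrier ascent for MPGs

The analysis has two parts. Section 4.1 shows that $B$ makes progress despite outdated data. Section 4.2 relates this progress to the Nash gap.

### 4.1 Progress under outdated data

After episode $t$, call a coordinate with $\omega_c\ne0$ *sound* if $\omega_cg_c\ge\lambda/4$, and *faulty* otherwise.

**Lemma 4.1.** On $\mathcal E_t$, the following hold for every $c$.

1. If $c$ is faulty, then $|g_c|+\lambda\le3Nv_c/\tau_t$.
2. If $\tau_t\ge N$, $g_c>\lambda$ and $\mathrm{rad}_c(\tau_t)\le g_c/8$, then $c$ is sound.

The proof is in Appendix A.4. The first part explains the choice of $p_c$. Multiplying by $p_c$ cancels $v_c$, so the expected harm in an episode decays like $1/\tau_t$. Between two updates, this sums to a logarithm.

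Let $U$ be the total number of updates. Define
$$Y_t=\sum_{c\text{ sound}}p_c|g_c|+\frac\lambda4\sum_{c\text{ faulty}}p_c,\qquad D=\Phi_{\max}+\iota+1,$$
with $Y_t=0$ for $t<N$.

**Proposition 4.2.** Algorithm 1 satisfies
$$\mathbb E\sum_{t=1}^TY_t\le\frac{16D}{\beta},\qquad \mathbb E[U]\le\frac{64D}{\beta\lambda}.$$

The proof is in Appendix A.5.

### 4.2 Nash regret and sample complexity

The next lemma takes the place of the coverage assumption.

**Lemma 4.3 (Gradient dominance).** For every policy $\pi$ with full support,
$$\mathrm{Gap}(\pi)\le\varepsilon+H\max\{g_c/q_c:\ g_c>\lambda\},$$
where the maximum of the empty set is zero.

The proof is in Appendix A.6. It builds on two known arguments. Agarwal et al. (2021) bound advantages through the gradient of an action barrier, which leaves a term proportional to $1/d^\pi(s)$. Ni and Kamgarpour (2025) prove gradient dominance for a log barrier of value functions, under a bounded transfer error, by treating its gradient as the policy gradient of a reweighted reward. For our barrier the reweighting is an inverse-occupancy bonus, and it cancels the $1/d^\pi(s)$ term. Luo et al. (2021) use bonuses for a related cancellation in adversarial MDPs.

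**Theorem 4.4.** Let Assumptions 2.1 and 2.2 hold, and let $\varepsilon\in(0,1]$ satisfy $\varepsilon\ge4000S^2A^2H^2\alpha$. If all agents run Algorithm 1, then for every initial distribution:

1. The gaps of the policies played satisfy
$$\mathbb E\sum_{t=1}^T\big(\mathrm{Gap}(\pi^t)-\varepsilon\big)_+=\mathcal O\Big(\frac{nD\,S^7A^6H^8\iota^7}{\varepsilon^2}\Big).$$
2. The expected number of updates is $\mathcal O(DS^2A^2H^2/\varepsilon)$.

The proof is in Appendix A.7. Both bounds depend on $T$ only through logarithms. Tuning $\varepsilon$ solves Problem 2.4.

**Corollary 4.5.** Let $K=n^2S^7A^6H^8\iota^8$.

1. With $\varepsilon=\min\{1,\max\{(K/T)^{1/3},\,4000S^2A^2H^2\alpha\}\}$,
$$\mathbb E\sum_{t=1}^T\mathrm{Gap}(\pi^t)=\mathcal O\big(K^{1/3}T^{2/3}+S^2A^2H^2\alpha T\big).$$
2. In an MPG, for any $\varepsilon\in(0,1]$, a horizon $T=\tilde{\mathcal O}(n^2S^7A^6H^8\varepsilon^{-3})$ suffices for the policy of a uniformly random episode to have expected gap at most $2\varepsilon$.

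The proof is in Appendix A.8. Compared with Nash-CA, the algorithm has the same exponent in the sample complexity and a smaller exponent in the regret, and it needs no turns. Its dependence on $S$, $A$ and $H$ is considerably worse.

## 5 Conclusion

A log barrier on state occupancies lets independent agents explore while preserving the potential of the game. Combined with adaptive windows and variance-dependent update rates, it gives expected Nash regret $\tilde{\mathcal O}(T^{2/3})$ without coverage. The result concerns finite state spaces, its polynomial factors are not optimized, and we prove no matching lower bound. Reducing these factors and allowing function approximation are natural next steps.

## References

Agarwal, A., Kakade, S. M., Lee, J. D., and Mahajan, G. (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*.

Arslan, G. and Yüksel, S. (2017). Decentralized Q-learning for stochastic teams and games. *IEEE Transactions on Automatic Control*.

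Ding, D., Wei, C.-Y., Zhang, K., and Jovanović, M. R. (2022). Independent policy gradient for large-scale Markov potential games: Sharper rates, function approximation, and game-agnostic convergence. *ICML*.

Dong, J., Wang, B., and Yu, Y. (2024). Convergence to Nash equilibrium and no-regret guarantee in (Markov) potential games. *AISTATS*.

Foster, D. P. and Young, H. P. (2006). Regret testing: Learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics*.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*.

Guo, X., Li, X., Maheshwari, C., Sastry, S., and Wu, M. (2023). Markov α-potential games. arXiv preprint.

Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.

Leonardos, S., Overman, W., Panageas, I., and Piliouras, G. (2022). Global convergence of multi-agent policy gradient in Markov potential games. *ICLR*.

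Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*.

Li, G., Yan, Y., Chen, Y., and Fan, J. (2024). Minimax-optimal reward-agnostic exploration in reinforcement learning. *COLT*.

Liu, Q., Weisz, G., György, A., Jin, C., and Szepesvári, C. (2023). Optimistic natural policy gradient: A simple efficient policy optimization framework for online RL. *NeurIPS*.

Liu, Q., Yu, T., Bai, Y., and Jin, C. (2021). A sharp analysis of model-based reinforcement learning with self-play. *ICML*.

Luo, H., Wei, C.-Y., and Lee, C.-W. (2021). Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. *NeurIPS*.

Mao, W., Yang, L. F., Zhang, K., and Başar, T. (2022). On improving model-free algorithms for decentralized multi-agent reinforcement learning. *ICML*.

Ni, T. and Kamgarpour, M. (2025). A safe exploration approach to constrained Markov decision processes. *AISTATS*.

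Song, Z., Mei, S., and Bai, Y. (2022). When can we learn general-sum Markov games with a large number of players sample-efficiently? *ICLR*.

Williams, R. J. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*.

## A Proofs

Fix $\pi$ and an agent $i$, and write $d=d^\pi$. With $\pi_{-i}$ fixed, agent $i$ faces a terminating MDP. For a per-step reward $f$, let $V_f(s)$ and $Q_f(s,a)$ be the value functions of $\pi_i$ in this MDP, and let $\mathrm{Adv}_f=Q_f-V_f$. The subscript $r$ stands for the reward $r_i/H$, and the subscript $x$ stands for the indicator of state $x$. By Assumption 2.1, $Q_r,V_r\in[0,1]$ and $V_x\in[0,H]$.

Let $F$ be the total $f$-reward of an episode. We use the policy gradient identity (Williams, 1992),
$$\mathbb E^\pi[F\xi_c]=q_c\,\mathrm{Adv}_f(s,a),\qquad c=(i,s,a). \tag{6}$$
We also use the performance difference lemma (Kakade and Langford, 2002). For $\pi'=(\pi'_i,\pi_{-i})$, it states that
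$$\mathbb E^{\pi'}[F]-\mathbb E^\pi[F]=\sum_x d^{\pi'}(x)\sum_b\pi'_i(b|x)\,\mathrm{Adv}_f(x,b). \tag{7}$$

### A.1 Proof of Proposition 3.1

Both $\pi_i(a|s)Q_x(s,a)$ and $\pi_i(a|s)V_x(s)$ lie in $[0,V_x(s)]$. Hence
$$|\pi_i(a|s)\,\mathrm{Adv}_x(s,a)|\le V_x(s)\le H. \tag{8}$$
Let $p$ be the probability that $s$ is visited. The Markov property at the first visit gives $d(s)=pV_s(s)\le pH$ and $d(x)\ge pV_x(s)$. By (6) and (8),
$$|\mathbb E^\pi[k_x\xi_c]|\le d(s)V_x(s)\le Hd(x).$$

The three terms of (2) are thus at most $q_c$, $2\eta SH=H\varepsilon$ and $\lambda A\le\varepsilon/2$ in absolute value. Together with $\lambda\le\varepsilon/2$, $q_c\le H$ and $\varepsilon\le1$, this proves the second claim. ∎

### A.2 Proof of Lemma 3.2

**Episode lengths.** Let $\ell$ be the length of an episode. Markov's inequality and the Markov property give $\mathbb P(\ell>2Hj)\le2^{-j}$ for integers $j\ge0$. Hence $\mathbb P(\ell>L)\le e^{-\iota}$. Using $(j+1)^2\le7\cdot2^{j/2}$, we also get
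$$\mathbb E[\ell^2\mathbf 1\{\ell>L\}]\le\sum_{j\ge3\iota}4H^2(j+1)^22^{-j}\le100H^2e^{-\iota}\le1/T .$$

**Concentration.** Let $X$ be one of the at most $4nS^2A$ statistics $k_x$, $k_x\xi_c$, $k_c$, $R_i\xi_c$. Put $\sigma_X^2=d(x)$ for the first two kinds and $\sigma_X^2=q_c$ for the last two. Let $\bar X=X\mathbf 1\{\ell\le L\}$.

Since $|X|\le\ell^2$, we have $|\bar X|\le L^2$ and $|\mathbb EX-\mathbb E\bar X|\le1/T$. The score $\xi_c$ is a sum of martingale differences, so $\mathbb E\xi_c^2=q_c(1-\pi_i(a|s))\le q_c$. Each of $k_x,k_c,|\xi_c|,R_i$ is at most $\ell$. Therefore $\mathbb E\bar X^2\le L^3\sigma_X^2$ in all four cases.

We use the following form of Freedman's inequality (Freedman, 1975). Suppose that martingale differences are bounded by $M$ and that their conditional variances sum to at most $V$. Then their sum is at most $\sqrt{2V\iota}+2M\iota/3$ in absolute value, with probability at least $1-2e^{-\iota}$.

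Fix $w\le t$, and condition on the history up to the start of episode $t_0=t-w+1$. For $j\in\{t_0,\dots,t\}$, let $I_j$ indicate that no update occurred between episodes $t_0$ and $j$. This indicator is determined before episode $j$. Thus $I_j(\bar X_j-\mathbb E^{\pi^{t_0}}\bar X)$ are martingale differences with $M=2L^2$ and $V=wL^3\sigma_X^2$. If $w\le\tau_t$, then every $I_j$ equals one and $\pi^{t_0}=\pi^t$.

Let $\mathcal E_t$ be the event that Freedman's bound holds for all $X$ and all $w\le t$, and that none of the first $t$ episodes is longer than $L$. It fails with probability at most $9nS^2ATe^{-\iota}\le1/T$. On $\mathcal E_t$,
$$|\hat{\mathbb E}_wX-\mathbb E^{\pi^t}X|\le\sqrt{2\sigma_X^2\Lambda/w}+2\Lambda/w\qquad\text{for all }w\le\tau_t. \tag{9}$$

**Parts 1 and 2.** For $X=k_c$, the right side of (9) is at most $q_c/2+3\Lambda/w$. So for $w\le\tau_t$,
$$q_c\le2\hat{\mathbb E}_w[k_c]+6\Lambda/w,\qquad 2\hat{\mathbb E}_w[k_c]\le3q_c+6\Lambda/w.$$
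By (3), $6\Lambda/N\le H\varepsilon$. Taking $w=N$ gives part 1. If $\tau_t<N$, take $w=\tau_t$ and use $\tau_t\hat{\mathbb E}_{\tau_t}[k_c]\le N\hat{\mathbb E}_N[k_c]$, which holds because $k_c\ge0$. This gives part 2.

**Part 3.** Here $q_c\le v_c$ and $\Lambda/w\le v_c/6$. So (9) bounds the error of $\hat{\mathbb E}_w[R_i\xi_c]$ by $(\sqrt2+2/\sqrt6)\sqrt{v_c\Lambda/w}\le\mathrm{rad}_c(w)$.

For the barrier term, fix $x$. Write $\hat d=\hat{\mathbb E}_N[k_x]$, $\hat m=\hat{\mathbb E}_N[k_x\xi_c]$ and $m=\mathbb E^{\pi^t}[k_x\xi_c]$. Let $y=\Lambda/(N\eta)\le(16SAL)^{-2}$. By (9) and $d(x)+\eta\ge2\sqrt{d(x)\eta}$,
$$\frac{\max\{|\hat d-d(x)|,\,|\hat m-m|\}}{d(x)+\eta}\le\sqrt{y/2}+2y\le\sqrt y .$$
Since $|\hat m|\le L\hat d$,
$$\Big|\frac{\hat m}{\hat d+\eta}-\frac m{d(x)+\eta}\Big|\le\frac{|\hat m-m|}{d(x)+\eta}+\frac{|\hat m|}{\hat d+\eta}\cdot\frac{|\hat d-d(x)|}{d(x)+\eta}\le2L\sqrt y\le\frac1{8SA}.$$
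Summing over $x$ and multiplying by $2\eta$ gives an error of at most $\lambda/4$. ∎

### A.3 Proof of Lemma 3.3

Let $z=\omega\beta$, $\pi'=\pi^{c,z}$ and $d'=d^{\pi'}$. Only the state $s$ contributes to (7), so
$$\mathbb E^{\pi'}[F]-\mathbb E^\pi[F]=z\,d'(s)\,\pi_i(a|s)\,\mathrm{Adv}_f(s,a).$$
Take $f$ to be the indicator of $s$. This gives $d'(s)=d(s)/(1-zh)$, where $h=\pi_i(a|s)\mathrm{Adv}_s(s,a)$ and $|h|\le H$ by (8).

Put $\tilde z=z/(1-zh)$ and $\beta'=|\tilde z|$. Since $|zh|\le1/96$, we have
$$\tilde z=\omega\beta',\qquad 0.98\beta\le\beta'\le1.02\beta,\qquad |\tilde z-z|\le H\beta\beta'.$$
By (6), the value and the occupancies change exactly by
$$V_i^{\pi'}-V_i^\pi=\tilde z\,\mathbb E^\pi[R_i\xi_c],\qquad \frac{d'(x)+\eta}{d(x)+\eta}=1+\tilde z\,\frac{\mathbb E^\pi[k_x\xi_c]}{d(x)+\eta}.$$
The last fraction is at most $H$ in absolute value by Proposition 3.1.

We apply $\ln(1+y)\ge y-y^2$, valid for $|y|\le1/2$, to each term of both barriers. The first-order term of the action barrier is $z\lambda(1-|\mathcal A_i|\pi_i(a|s))$. Replacing $z$ by $\tilde z$ in it costs at most $\lambda AH\beta\beta'$. With Assumption 2.2, we obtain
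$$B(\pi')-B(\pi)\ge\tilde zg_c-\alpha-\varepsilon H^2\beta'^2-\lambda A\beta^2-\lambda AH\beta\beta'.$$
As $\lambda A\le\varepsilon/2$, the last three terms total at most $3\varepsilon H^2\beta\beta'=\beta'\lambda/16$. The condition on $\varepsilon$ gives $\alpha\le\beta\lambda/20\le\beta'\lambda/16$. ∎

### A.4 Proof of Lemma 4.1

Call a window $w$ *current* if $N\le w\le\tau_t$. Lemma 3.2(3) has two consequences for a current window.

- If it passes (5), then $\operatorname{sign}(\hat g_c(w))\,g_c\ge\lambda/4$.
- If it fails (5), then $|g_c|<3\lambda/4+2\,\mathrm{rad}_c(w)$.

The algorithm uses the smallest passing window. Hence $c$ is sound whenever some current window $w\le W_c$ passes.

**Part 1.** If $\tau_t<N$, then Proposition 3.1 and Lemma 3.2(2) give
$$|g_c|+\lambda\le Nv_c/\tau_t+2v_c\le3Nv_c/\tau_t.$$

Now let $\tau_t\ge N$ and let $c$ be faulty. Some window passed, but no current window up to $W_c$ did. Thus $N\le\tau_t<W_c$, and the window $\tau_t$ failed. By the definition of $W_c$, we have $\tau_t<576v_c\Lambda/\lambda^2$, which means $\lambda<8\,\mathrm{rad}_c(\tau_t)$. Using (3) in the last step,
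$$|g_c|+\lambda<\tfrac74\lambda+2\,\mathrm{rad}_c(\tau_t)<16\,\mathrm{rad}_c(\tau_t)<\frac{128\,\mathrm{rad}_c(\tau_t)^2}{\lambda}=\frac{1152\,v_c\Lambda}{\lambda\tau_t}\le\frac{Nv_c}{\tau_t}.$$

**Part 2.** The window $w=\min\{\tau_t,W_c\}$ is current. The hypothesis and (4) give $\mathrm{rad}_c(w)\le g_c/8$. Then $3\lambda/4+2\,\mathrm{rad}_c(w)<g_c$, so $w$ passes. ∎

### A.5 Proof of Proposition 4.2

**One episode.** Let $t\ge N$. Let $\mathbb E_t$ denote expectation given the history through episode $t$, before the selection step. This history determines all $\omega_c$, $p_c$ and $g_c$. Define
$$\Gamma_c=\begin{cases}\beta|g_c|/4,& c\text{ sound},\\ -2\beta(|g_c|+\lambda/8),& c\text{ faulty}.\end{cases}$$
If $c$ is the only coordinate selected by any agent, then $B$ increases by at least $\Gamma_c$, by Lemma 3.3.

If several coordinates are selected, apply their updates in sequence. By Lemma 3.3 and Proposition 3.1 at the intermediate policies, each update lowers $B$ by at most $6\beta H$. Also $\Gamma_c\le\beta H$. In all cases, therefore,
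$$B(\pi^{t+1})-B(\pi^t)\ge\sum_{c\text{ selected}}\big(\Gamma_c-7\beta H\,\mathbf 1\{\text{another coordinate is selected}\}\big).$$
The selections are conditionally independent, and $7H\sum_cp_c\le\lambda/32$ by (4). Thus
$$\mathbb E_t[B(\pi^{t+1})-B(\pi^t)]\ge\sum_{c:\,\omega_c\ne0}p_c\big(\Gamma_c-\beta\lambda/32\big).$$
For sound $c$, the bracket is at least $\beta|g_c|/8$, because $|g_c|\ge\lambda/4$. For faulty $c$, it is at least $\beta\lambda/32-2\beta(|g_c|+\lambda)$. With $Z_t=\sum_{c\text{ faulty}}p_c(|g_c|+\lambda)$, this gives
$$\mathbb E_t[B(\pi^{t+1})-B(\pi^t)]\ge\frac\beta8Y_t-2\beta Z_t. \tag{10}$$
For $t<N$, (10) holds with $Z_t=0$.

**Total harm.** Write $Y=\sum_tY_t$. Since $Y_t\ge\frac\lambda4\sum_{c:\,\omega_c\ne0}p_c$, we have
$$\mathbb E[U]\le4\,\mathbb E[Y]/\lambda. \tag{11}$$
The updates divide the episodes into at most $U+1$ runs, and in each run the age takes the values $1,2,\dots$. Therefore
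$$\sum_{t=1}^T\frac1{\tau_t}\le(U+1)(1+\ln T)\le(U+1)\iota. \tag{12}$$
On $\mathcal E_t$, Lemma 4.1(1) gives $Z_t\le3nSA\kappa N/\tau_t=\lambda/(128\,\iota\,\tau_t)$. Outside $\mathcal E_t$, Proposition 3.1 and (4) give $Z_t\le\lambda$. Using (12) and then (11),
$$\mathbb E\sum_tZ_t\le\frac{\lambda}{128}\big(\mathbb E[U]+1\big)+\lambda\le\frac{\mathbb E[Y]}{32}+2\lambda.$$
Summing (10) over $t$ now yields
$$\mathbb E[B(\pi^{T+1})]-B(\pi^1)\ge\frac\beta{16}\mathbb E[Y]-4\beta\lambda.$$

**Range of $B$.** The action barrier is nonpositive, and it vanishes at the uniform policy $\pi^1$. Since $0\le d^\pi(x)\le H$, every $\pi$ satisfies
$$B(\pi)-B(\pi^1)\le\Phi_{\max}+\varepsilon\ln(1+2SH/\varepsilon)\le\Phi_{\max}+\ln(1+2SH)\le D-1.$$
As $4\beta\lambda\le1$, we get $\mathbb E[Y]\le16D/\beta$. The bound on $\mathbb E[U]$ follows from (11). ∎

### A.6 Proof of Lemma 4.3

Fix an agent $i$. Let $r(s,a)$ and $P(\cdot|s,a)$ denote the normalized mean reward and the transitions of its MDP. Define the bonus
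$$u(s)=\frac{2\eta}{d(s)+\eta}.$$
Let $\bar V$ and $\overline{\mathrm{Adv}}$ be the value and advantage functions of $\pi_i$ for the reward $r+u$. By (2) and (6),
$$g_c=q_c\,\overline{\mathrm{Adv}}(s,a)+\lambda\big(1-|\mathcal A_i|\pi_i(a|s)\big). \tag{13}$$
In particular, $g_c>\lambda$ implies $q_c>0$, so the maximum in the lemma is well defined. Call it $\mu$.

Let $\pi_i'$ be any deviation. Let $V'$ be its value function for the reward $r$, and let $P'$ be its transition matrix. We show that $\Delta=(V'-\bar V)_+$ satisfies $\Delta\le\mu+P'\Delta$ at every state.

*Case $d(s)<\eta$.* Here $\bar V(s)\ge u(s)>1\ge V'(s)$, so $\Delta(s)=0$.

*Case $d(s)\ge\eta$.* For every $a$, (13) gives
$$\overline{\mathrm{Adv}}(s,a)=\frac{g_c-\lambda}{q_c}+\frac{\lambda|\mathcal A_i|}{d(s)}\le\mu+\frac{\eta}{d(s)}\le\mu+u(s).$$
The left side equals $r(s,a)+u(s)+\sum_xP(x|s,a)\bar V(x)-\bar V(s)$. The bonus cancels, leaving
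$$r(s,a)+\sum_xP(x|s,a)\bar V(x)\le\bar V(s)+\mu .$$
Average over $a\sim\pi_i'(\cdot|s)$ and use the Bellman equation for $V'$. This gives $V'(s)-\bar V(s)\le\mu+(P'\Delta)(s)$, and the right side is nonnegative.

By Assumption 2.1, $\sum_{j\ge0}(P')^j\mathbf 1\le H\mathbf 1$. Iterating $\Delta\le\mu+P'\Delta$ therefore gives $\Delta\le H\mu$. Averaging over $\rho$,
$$V_i^{\pi_i',\pi_{-i}}\le\mathbb E_{s\sim\rho}\bar V(s)+H\mu=V_i^\pi+\sum_sd(s)u(s)+H\mu\le V_i^\pi+2\eta S+H\mu.$$
Since $2\eta S=\varepsilon$, the lemma follows. ∎

### A.7 Proof of Theorem 4.4

Part 2 follows from Proposition 4.2, because $1/(\beta\lambda)=192S^2A^2H^2/\varepsilon$.

For part 1, put $G_t=(\mathrm{Gap}(\pi^t)-\varepsilon)_+\le1$. For $t<N$, let $\mathcal E_t$ be the sure event. We claim that
$$G_t\le\frac{9SAH}{\kappa}Y_t+\frac N{\tau_t}+\mathbf 1\{\mathcal E_t^c\}. \tag{14}$$
This is clear if $G_t=0$, if $\tau_t<N$, or if $\mathcal E_t$ fails.

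Otherwise, Lemma 4.3 provides a coordinate $c$ with $g_c>\lambda$ and $G_tq_c\le Hg_c$. Moreover, $G_tH\varepsilon\le H\varepsilon=2SAH\lambda\le2SAHg_c$. Adding these bounds and using Lemma 3.2(1), we obtain
$$G_t\le\frac{3SAH\,g_c}{q_c+H\varepsilon}\le\frac{9SAH\,g_c}{v_c}. \tag{15}$$

*Case $\mathrm{rad}_c(\tau_t)\le g_c/8$.* By Lemma 4.1(2), $c$ is sound. Thus $Y_t\ge\kappa g_c/v_c$, and (15) gives $G_t\le9SAH\,Y_t/\kappa$.

*Case $\mathrm{rad}_c(\tau_t)>g_c/8$.* Then $\lambda g_c<g_c^2<576\,v_c\Lambda/\tau_t$. By (15) and (3),
$$G_t\le\frac{5184\,SAH\Lambda}{\lambda\tau_t}\le\frac N{\tau_t}.$$

This proves (14). We sum it over $t$ and apply (12) and Proposition 4.2:
$$\mathbb E\sum_{t=1}^TG_t\le\frac{144\,SAHD}{\kappa\beta}+N\iota\Big(\frac{64D}{\beta\lambda}+1\Big)+1=\mathcal O\Big(\frac{nS^2A^2H\,N\iota D}{\beta\lambda}\Big).$$
Substituting $N=\mathcal O(S^3A^2H^5\iota^6/\varepsilon)$ and the value of $\beta\lambda$ completes the proof. ∎

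### A.8 Proof of Corollary 4.5

Whenever Theorem 4.4 applies, we have $\alpha\le1$. Then $\Phi_{\max}\le2n$ and $D=\mathcal O(n\iota)$, so
$$\mathbb E\sum_{t=1}^T\mathrm{Gap}(\pi^t)\le\varepsilon T+\mathcal O(K/\varepsilon^2). \tag{16}$$

For part 1, if the inner maximum in the choice of $\varepsilon$ exceeds one, then the claim follows from $\mathrm{Gap}\le1$. Otherwise Theorem 4.4 applies, and we substitute $\varepsilon$ into (16).

For part 2, divide (16) by $T$. The second term is at most $\varepsilon$ once $T$ is a sufficiently large constant multiple of $K/\varepsilon^3$. Since $K$ depends on $T$ only through $\iota$, a horizon of the stated order suffices. ∎
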